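# Unique Continuation for the Whole Discrete Spectrum of Lowest-Order Edge Elements on Uniform Meshes of a Square or Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lowest-order Nédélec discretization of Maxwell's equations on a uniform mesh of a square has an explicit eigen-decomposition. We ask whether a discrete eigenfunction can vanish, or be very small, on an open set $\omega$, as happens for the Yee scheme. For the unit square or cube $\Omega$, the exact mass matrix, any nonempty open $\omega\subset\Omega$ and all sufficiently fine uniform meshes, we prove that it cannot. Every discretely divergence-free eigenfunction satisfies $\|u\|_{L^\infty(\Omega)}\le C\|u\|_{L^2(\omega)}$. Every sum of such eigenfunctions with eigenvalues in $[\lambda-\eta h^{-2},\lambda]$ satisfies $\|u\|_{L^2(\Omega)}\le e^{C\sqrt\lambda}\|u\|_{L^2(\omega)}$. The constants $C,\eta>0$ are independent of $\lambda$ and of the mesh size $h$, and both estimates hold up to the top of the discrete spectrum. The main tool is a necessary and sufficient condition for low-degree trigonometric interpolation on the grid points near a semialgebraic set. In the same setting we deduce mesh-uniform stability for time-harmonic problems with losses in $\omega$, at every wave number $k\ge1$, a mesh-uniform unique continuation estimate for the time-dependent equations, and uniform exact null controllability of the parabolic problem.

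## 1. Introduction

The resonant modes of a cavity $\Omega$ with perfectly conducting walls solve

$$
\operatorname{curl}\operatorname{curl}u=\lambda u,\quad \nabla\cdot u=0\quad\text{in }\Omega,\qquad u\times\mathbf n=0\quad\text{on }\partial\Omega. \tag{1.1}
$$

No mode vanishes on a nonempty open set $\omega\subset\Omega$. For the Laplacian, the standard quantitative form of this property is the spectral inequality of Lebeau, Robbiano, Zuazua and Jerison [2, 3, 4],

$$
\|u\|_{L^2(\Omega)}\le e^{C\sqrt\lambda}\|u\|_{L^2(\omega)}, \tag{1.2}
$$

for sums $u$ of eigenfunctions with eigenvalues at most $\lambda$, where $\lambda\ge1$. Estimates of this kind underlie the null controllability of the heat equation [2], resolvent bounds for locally damped waves [5], and the recovery of waves from local measurements [6].

Discretization can destroy the property. Kavian observed that the five-point Laplacian on a square has an eigenvector supported on the diagonal (see [7]). The Yee scheme for (1.1) has the same defect (Example 7.1).

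Uniform exact controllability holds for finite differences in one dimension [8]. In several dimensions, the usual response to Kavian's example is to discard the upper part of the spectrum or to accept a remainder. Boyer, Hubert and Le Rousseau [9] proved (1.2) for finite differences with variable coefficients in the range $\lambda\le\varepsilon h^{-2}$, and obtained controls that leave an exponentially small final state. Remainders depending on $h$ also appear in the controllability theory of [10] and the three-balls inequalities of [11]. See [12, 13] for recent work on lattices and on fully discrete schemes. For scalar finite elements, qualitative unique continuation from the boundary was studied in [14, 15], where meshes on which it fails are also given. The literature known to us contains no estimate, in dimension two or more, that covers the whole discrete spectrum and an arbitrary open set.

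Wang, Jia, Cao, Li and Zhang [1] diagonalized the lowest-order edge element discretization of (1.1) on a uniform $n\times n$ mesh of the unit square, in order to construct fast solvers. Their nonzero eigenvalues can be written as

$$
\lambda^h_{i,j}=n^2\Big(\phi\Big(\frac{i\pi}{n}\Big)+\phi\Big(\frac{j\pi}{n}\Big)\Big),\qquad \phi(t)=\frac{6(1-\cos t)}{2+\cos t}. \tag{1.3}
$$

The purpose of this paper is to decide whether the eigenspaces of that scheme contain localized modes. They do not, and the reason is the denominator in (1.3), which comes from the mass matrix. Its complex zeros prevent the level sets of the dispersion relation from containing a line segment.

All our finite element results concern the unit cube in dimension $d\ge2$, unit permittivity and permeability, exact integration, and uniform meshes with $n\ge n_0(d,\omega)$ cells in each direction. The open set $\omega$ is arbitrary. There are three contributions.

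1. We prove that the grid points near a compact semialgebraic subset of the torus admit trigonometric interpolation of arbitrarily small relative degree and exponential cost if and only if the set contains no segment of rational direction (Theorem 3.1). No curvature or smoothness is assumed.

2. We bound every discretely divergence-free eigenfunction in $L^\infty(\Omega)$ by a fixed multiple of its $L^2(\omega)$ norm (Theorem 4.1). We also prove (1.2) for every spectral window $[\lambda-\eta h^{-2},\lambda]$ (Theorem 4.2). The lowest of these windows is the range that [9] treats for finite differences.

3. We derive mesh-uniform estimates, with no filtering and no remainder depending on $h$, for the lossy time-harmonic, time-dependent and parabolic problems (Theorems 5.1, 6.1 and 6.2).

Several ideas come from earlier work. Roots of unity were used in [16] to bound eigenvalue multiplicities of finite difference tori, and in [17] to identify lines as the obstruction to a discrete fractal uncertainty principle. Multiplying interpolating functions to handle a union of frequency sets goes back to Kahane [18]. Our induction over resonant directions is in the spirit of the work on Schrödinger observability on tori [19, 20]. The passage from spectral estimates to parabolic control follows [2, 21]; see also [22] for resolvent conditions.

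Section 2 recalls the eigen-decomposition and studies the level sets of its symbol. Section 3 proves the interpolation theorem, and Section 4 applies it to eigenfunctions. Source problems are treated in Section 5 and time-dependent problems in Section 6. Section 7 gives two examples that delimit the results, and Section 8 concludes.

## 2. Preliminaries

### 2.1. Notations

Let $d\ge2$ and $\Omega=(0,1)^d$, and fix a nonempty open set $\omega\subset\Omega$. Functions may be complex valued. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$. The components of $\operatorname{curl}u$ are $\partial_\nu u_{\nu'}-\partial_{\nu'}u_\nu$, $\nu<\nu'$. Outside Section 3, constants depend only on $d$ and $\omega$ unless stated otherwise.

Set
$$
\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d,\qquad G_N=\tfrac{2\pi}{N}\mathbb Z^d/2\pi\mathbb Z^d .
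$$
We use $|\cdot|$ for the maximum norm on $\mathbb R^d$ and the induced distance on $\mathbb T^d$. The Euclidean norm is $|\cdot|_2$.

A trigonometric polynomial $P(\theta)=\sum_m p_me^{\mathrm im\cdot\theta}$ has degree $\max\{|m|:p_m\neq0\}$ and norm $\|P\|_\infty=\max_{\mathbb T^d}|P|$. We say that $P$ *isolates $\xi$ from $S$* if $P(\xi)=1$ and $P=0$ on $S\setminus\{\xi\}$.

### 2.2. Approximation spaces and the eigen-decomposition

Divide $\Omega$ into $n^d$ cubes of side $h=1/n$. Let $U_h^0\subset H_0(\operatorname{curl};\Omega)$ be the lowest-order edge element space. The $\nu$-th component of a field in $U_h^0$ is piecewise constant in $x_\nu$. In each other variable it is continuous, piecewise linear and zero at the endpoints. Let $S_h^0\subset H_0^1(\Omega)$ be the multilinear element space. Define
$$
(A_hu,w)=(\operatorname{curl}u,\operatorname{curl}w)\quad(u,w\in U_h^0),\qquad X_h=\{u\in U_h^0:\ u\perp\nabla S_h^0\}.
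$$
The operator $A_h$ vanishes on $\nabla S_h^0$ and preserves the space $X_h$ of discretely divergence-free fields.

For $d=2$ the diagonalization of $A_h$ is [1, Theorem 3.1]. We recall it in a form valid for every $d$. For $1\le j<n$, let $s_j$ be the piecewise linear interpolant of $\sin j\pi x$. For $0\le j<n$, let $c_j$ be the piecewise constant function with the midpoint values of $\cos j\pi x$. Normalize these functions in $L^2(0,1)$, and put $s_0=0$. Each family is orthogonal, and
$$
s_j'=\kappa_jc_j,\qquad \kappa_j^2=n^2\phi(j\pi/n).
$$
The nonzero fields among
$$
\Phi_{j,\nu}=c_{j_\nu}(x_\nu)\prod_{\nu'\ne\nu}s_{j_{\nu'}}(x_{\nu'})\,e_\nu,\qquad j\in\{0,\dots,n-1\}^d,\quad 1\le\nu\le d,
$$
form an orthonormal basis of $U_h^0$. Write $u=\sum a_{j,\nu}\Phi_{j,\nu}$, with $a_{j,\nu}=0$ when $\Phi_{j,\nu}=0$. With $a_j=(a_{j,\nu})_\nu$ and $\boldsymbol\kappa_j=(\kappa_{j_\nu})_\nu$, Lagrange's identity gives
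$$
\|\operatorname{curl}u\|^2=\sum_j\big(|\boldsymbol\kappa_j|_2^2\,|a_j|_2^2-|\boldsymbol\kappa_j\cdot a_j|^2\big).
$$
Moreover, $u\in X_h$ if and only if $\boldsymbol\kappa_j\cdot a_j=0$ for all $j$. On $X_h$, therefore, $A_h$ multiplies $a_j$ by

$$
\lambda_j=n^2F(\pi j/n),\qquad F(\theta)=\sum_{\nu=1}^d\phi(\theta_\nu). \tag{2.1}
$$

From now on, eigenvalues and eigenfunctions are those of $A_h$ on $X_h$. Since

$$
4t^2/\pi^2\le\phi(t)\le\min\{3t^2,12\}\qquad(|t|\le\pi), \tag{2.2}
$$

all eigenvalues lie in $[4,12dn^2]$.

For $I\subset\mathbb R$, let $X_h(I)$ be the span of the eigenfunctions with eigenvalues in $I$. If $u\in X_h(I)$, the value of $u_\nu$ on the edge from $hm$ to $h(m+e_\nu)$ has the form

$$
g(m)=\sum_{\xi\in\Xi(I)}\widehat g_\xi\,e^{\mathrm im\cdot\xi},\qquad \Xi(I)=\{\xi\in G_{2n}:\ n^2F(\xi)\in I\}. \tag{2.3}
$$

### 2.3. Level sets of the symbol

A *segment* is a set $\{\zeta+tv:|t|\le r\}\subset\mathbb T^d$ with $r>0$ and $v\neq0$. It is *rational* if $v$ can be taken in $\mathbb Z^d$.

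**Lemma 2.1.** *No level set of $F$ contains a segment.*

*Proof.* Suppose that $F(\zeta+tv)$ is constant for small real $t$. It is then constant as a meromorphic function of $t\in\mathbb C$. Since $\phi$ is even, we may assume that all $v_\nu\ge0$. Let $v_*>0$ be the largest of them.

The poles of $\phi(t)=18/(2+\cos t)-6$ are simple and lie at $\pi\pm\mathrm iy_0+2\pi\mathbb Z$, where $\cosh y_0=2$. By periodicity, those in the upper half-plane have a common residue $r_0\ne0$. The term $\phi(\zeta_\nu+tv_\nu)$ has poles on the line $\operatorname{Im}t=y_0/v_*$ exactly when $v_\nu=v_*$, and each such pole has residue $r_0/v_*$. These poles cannot cancel in the sum, a contradiction. $\square$

A *torsion coset* in $(\mathbb C^*)^d$ is a translate of a subtorus by a point whose coordinates are roots of unity. By [23, Theorem 1.1], a hypersurface defined by a complex polynomial of total degree $D$ contains at most $c_1(d)D^{c_2(d)}$ maximal torsion cosets.

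**Lemma 2.2.** *There is $M_d$, depending only on $d$, such that for every $N$ each level set of $F$ contains at most $M_d$ points of $G_N$.*

*Proof.* Let $E\in[0,12d]$ and $z_\nu=e^{\mathrm i\theta_\nu}$. The equation $F(\theta)=E$ reads
$$
\sum_\nu\frac{36z_\nu}{z_\nu^2+4z_\nu+1}=E+6d .
$$
The denominators do not vanish for $|z_\nu|=1$, and clearing them gives a hypersurface of degree $2d$. A torsion coset of positive dimension in it would meet the real torus in a set containing a segment, contrary to Lemma 2.1. Hence every point of $G_N$ on the level set is a maximal torsion coset, and the quoted bound applies. $\square$

For $d=2$, the bound of Beukers and Smyth [24], which is 22 times the area of the Newton polygon, allows $M_2=88$.

## 3. Trigonometric interpolation near sets without rational segments

Lemma 2.2 suffices for a single eigenvalue. A window of width $\eta n^2$, however, contains a positive proportion of all frequencies. We must separate them with polynomials whose degree is a small fraction of $n$.

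**Definition 3.1.** A set $V\subset\mathbb T^d$ is *$\delta$-resolvable* if, for all sufficiently large $N$, every $\xi\in V\cap G_N$ is isolated from $V\cap G_N$ by a trigonometric polynomial $P$ with
$$
\deg P\le\delta N,\qquad \|P\|_\infty\le e^{\delta N}.
$$

We call a subset of $\mathbb T^d$ semialgebraic if it is so as a subset of $(S^1)^d\subset\mathbb R^{2d}$.

**Theorem 3.1.** *A compact semialgebraic set $K\subset\mathbb T^d$ has a $\delta$-resolvable open neighbourhood for every $\delta>0$ if and only if it contains no rational segment.*

The proof needs two lemmas.

**Lemma 3.1.** *If $V_i$ is $\delta_i$-resolvable for $1\le i\le p$, then $\bigcup_iV_i$ is $\delta$-resolvable for every $\delta>\sum_i\delta_i$.*

*Proof.* Let $S=V_i\cap G_N$, and let $P_\theta$, $\theta\in S$, be the polynomials of Definition 3.1. We claim that every $\xi\in G_N$ is isolated from $S$ by a polynomial of degree at most $\delta_iN+1$ and norm at most $N^{2d+1}e^{\delta_iN}$.

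Only $\xi\notin S$ needs proof. The polynomials $P_\theta$ and $1-\sum_\theta P_\theta$ number at most $N^d$ and add up to $1$. Hence one of them has modulus at least $N^{-d}$ at $\xi$. If it is the last one, it vanishes on $S$. If it is $P_\theta$, choose $\nu$ with $\theta_\nu\ne\xi_\nu$ and multiply it by the function $\chi\mapsto e^{\mathrm i\chi_\nu}-e^{\mathrm i\theta_\nu}$, whose modulus at $\xi$ is at least $4/N$. The product vanishes on $S$. Normalizing at $\xi$ proves the claim.

The product over $i$ of these polynomials isolates $\xi$ from $\bigcup_iV_i\cap G_N$, and it has the required bounds for large $N$. $\square$

The next lemma is the main step. Its idea is that a translation normal to the frequency set acts almost as a scalar on nearby frequencies. A long normal translation can therefore be imitated by short ones.

**Lemma 3.2.** *For each $\delta\in(0,1)$ there is $Q=Q(d,\delta)$ with the following property. Let $M$ be an embedded $C^2$ submanifold of $\mathbb T^d$ and let $K\subset M$ be compact. Suppose that no tangent space $T_\zeta M$, $\zeta\in K$, contains a vector $v\in\mathbb Z^d$ with $0<|v|\le Q$. Then $K$ has a $4\delta$-resolvable open neighbourhood.*

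*Proof.* **Step 1: normal spaces are almost dense.** By the Weierstrass theorem, there is a real trigonometric polynomial $\psi$ on $\mathbb R^d/\mathbb Z^d$ that has positive mean and is negative wherever $\operatorname{dist}(\cdot,\mathbb Z^d)\ge\delta$. Let $Q$ be its degree.

Fix $\zeta\in K$ and $y\in\mathbb R^d$, and average $\psi(y-a)$ over $a$ in larger and larger balls of $(T_\zeta M)^\perp$. Only frequencies belonging to $T_\zeta M$ survive, so the averages tend to the mean of $\psi$. Hence there is $a$ with

$$
a\perp T_\zeta M,\qquad \operatorname{dist}(y-a,\mathbb Z^d)<\delta,\qquad |a|\le R. \tag{3.1}
$$

Here $R\ge1$ can be taken independent of $(\zeta,y)$. Indeed, projecting $a$ onto nearby normal spaces preserves the strict inequality near $(\zeta,y)$, and $K\times\mathbb R^d/\mathbb Z^d$ is compact.

**Step 2: the neighbourhood.** For small $\rho\in(0,1)$, to be fixed below, set
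$$
V=\{\theta:\operatorname{dist}(\theta,K)<\rho^2\},\quad S=V\cap G_N,\quad \ell=\lceil\rho^{3/2}N\rceil,\quad \beta=\delta/R .
$$
Fix $\xi\in S$ and $\zeta\in K$ with $|\xi-\zeta|<\rho^2$. Taylor's formula in finitely many charts gives $|a\cdot(\zeta'-\zeta)|\le C|a|\,|\zeta'-\zeta|^2$ for $a\perp T_\zeta M$ and $\zeta'\in K$ near $\zeta$. Consequently, for $a$ as in (3.1),

$$
|a\cdot(\theta-\xi)|\le C'\rho^2\qquad\text{if }\theta\in V,\ |\theta-\xi|\le\rho . \tag{3.2}
$$

Differences of nearby points are read as small vectors of $\mathbb R^d$. The constant $C'$ is independent of $\rho$, $N$ and $\xi$.

**Step 3: shortening the translations.** For each $x\in\{0,\dots,N-1\}^d$, take $a_x$ from (3.1) with $y=x/N$. Let $b_x\in\mathbb Z^d$ be a nearest lattice point to $Na_x/\ell$. Then there is $r_x\in\mathbb Z^d$ with

$$
x\equiv r_x+\ell b_x\pmod{N\mathbb Z^d},\qquad |r_x|\le\delta N+\ell/2,\qquad \ell|b_x|\le RN+\ell/2 . \tag{3.3}
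$$

For $\theta$ as in (3.2),

$$
|b_x\cdot(\theta-\xi)|\le C'\rho^{1/2}+d\rho/2\le C''\rho^{1/2}. \tag{3.4}
$$

We replace the power $w^\ell$ by its truncated binomial expansion
$$
H(w)=\sum_{0\le j\le\beta\ell}\binom{\ell}{j}(w-1)^j .
$$
It satisfies $H(1)=1$ and $|H(w)|\le3^\ell$ for $|w|=1$. Moreover,

$$
|H(w)-w^\ell|\le2^\ell|w-1|^{\beta\ell}\qquad\text{if }|w-1|\le1. \tag{3.5}
$$

**Step 4: approximate interpolation.** Let $J=\lfloor\delta N\rfloor$, let $T_J$ be the Chebyshev polynomial, and put
$$
B(\chi)=\prod_{\nu=1}^d\frac{T_J(\cos\chi_\nu+1-\cos\rho)}{T_J(2-\cos\rho)} .
$$
Then $B(0)=1$ and $\|B\|_\infty=1$. Since $2-\cos\rho\ge\cosh(\rho/2)$, we have $|B(\chi)|\le2e^{-J\rho/2}$ for $|\chi|\ge\rho$. Define
$$
W_\xi(\theta)=B(\chi)\,N^{-d}\sum_xe^{\mathrm ir_x\cdot\chi}H(e^{\mathrm ib_x\cdot\chi}),\qquad \chi=\theta-\xi .
$$
By (3.3),
$$
W_\xi(\xi)=1,\qquad \deg W_\xi\le3\delta N+\ell,\qquad \|W_\xi\|_\infty\le3^\ell .
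$$

Now fix $\rho$ so small that also $(C''\rho^{1/2})^\beta\le1/4$ and $\rho^{1/2}\le\delta/4$. We claim that, for large $N$,

$$
|W_\xi(\theta)|\le2^{-\ell}\qquad(\xi,\theta\in S,\ \theta\ne\xi). \tag{3.6}
$$

Suppose first that $|\chi|\le\rho$. Since $\chi\in G_N\setminus\{0\}$, (3.3) gives
$$
\sum_xe^{\mathrm ir_x\cdot\chi}\big(e^{\mathrm ib_x\cdot\chi}\big)^\ell=\sum_xe^{\mathrm ix\cdot\chi}=0 .
$$
By (3.4) and (3.5), replacing the $\ell$-th power by $H$ changes each term by at most $2^{-\ell}$. This proves (3.6) in the first case.

If $|\chi|>\rho$, then $|W_\xi(\theta)|\le2\cdot3^\ell e^{-J\rho/2}$. This is at most $2^{-\ell}$ for large $N$, because $\rho^{3/2}\log6<\delta\rho/2$.

**Step 5: exact interpolation.** By (3.6), the matrix $(W_\xi(\theta))_{\xi,\theta\in S}$ differs from the identity by at most $N^d2^{-\ell}$ in the row-sum norm. For large $N$ its inverse $(\gamma_{\xi\xi'})$ therefore exists and has row-sum norm at most $2$. The polynomial $\sum_{\xi'}\gamma_{\xi\xi'}W_{\xi'}$ isolates $\xi$ from $S$. For large $N$, its degree is at most $3\delta N+\ell\le4\delta N$ and its norm is at most $2\cdot3^\ell\le e^{4\delta N}$. $\square$

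We use the following standard facts [25, Sections 2.8 and 2.9]. A semialgebraic set is a finite disjoint union of semialgebraic smooth submanifolds, and their tangent bundles are semialgebraic. A nonempty semialgebraic set $Z$ satisfies $\dim\overline Z=\dim Z$ and $\dim(\overline Z\setminus Z)<\dim Z$. A semialgebraic subset with empty interior in such a manifold has smaller dimension than the manifold. We set $\dim\emptyset=-1$.

*Proof of Theorem 3.1.* Assume that $K$ contains no rational segment. We argue by induction on $\dim K$, the empty set being trivial. Let $\delta\in(0,1)$, and partition $K$ into semialgebraic smooth submanifolds $M_1,\dots,M_p$. Put $\delta'=\delta/(4p+2)$ and $Q=Q(d,\delta')$. For $v\in\mathbb Z^d$ with $0<|v|\le Q$, let
$$
Z_{i,v}=\{\zeta\in M_i:\ v\in T_\zeta M_i\}.
$$
This set is semialgebraic, since the constant field $v$ is a linear vector field in the coordinates of $\mathbb R^{2d}$. It has empty interior in $M_i$. Otherwise $v$ would be tangent to an open part of $M_i$, and an integral curve would give a rational segment in $K$.

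Let $K'\subset K$ be the closure of the union of the finitely many sets $Z_{i,v}$ and $\overline{M_i}\setminus M_i$. Then $\dim K'<\dim K$, so $K'$ has a $\delta'$-resolvable open neighbourhood $V_0$. Each set $\overline{M_i}\setminus V_0$ is a compact subset of $M_i$ satisfying the hypothesis of Lemma 3.2. It therefore has a $4\delta'$-resolvable open neighbourhood $V_i$. The union $V_0\cup\dots\cup V_p$ contains $K$ and is $\delta$-resolvable by Lemma 3.1.

Conversely, let $K$ contain $\{\zeta+tv:|t|\le r\}$ with $v\in\mathbb Z^d\setminus\{0\}$, where we may assume $r|v|<\pi$. Let $V\supset K$ be open and $\delta$-resolvable, and let $\xi\in G_N$ be nearest to $\zeta$. For large $N$, the points $\xi+2\pi jv/N$ with $|j|\le rN/(2\pi)$ are distinct and lie in $V\cap G_N$.

Let $P$ be the polynomial of Definition 3.1 for $\xi$. Then $t\mapsto P(\xi+tv)$ is a nonzero trigonometric polynomial of degree at most $d|v|\delta N$, with at least $rN/\pi-2$ zeros in a period. Letting $N\to\infty$ gives $\delta\ge r/(2\pi d|v|)$, so $\delta$ cannot be arbitrarily small. $\square$

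## 4. Unique continuation for the discrete Maxwell eigenvalue problem

From now on $N=2n$, and $\delta\in(0,1/8)$ is fixed so that $\omega$ contains a closed axis-parallel cube of side $8\delta$. We first convert interpolation into an estimate for fields.

**Lemma 4.1.** *Let $\delta n\ge1$. Suppose that every $\xi\in\Xi(I)$ is isolated from $\Xi(I)$ by a polynomial of degree at most $\delta N$ and norm at most $\Lambda$. Then*
$$
\|u\|_{L^\infty(\Omega)}\le C\Lambda\,\#\Xi(I)\,\|u\|_\omega\qquad(u\in X_h(I)).
$$

*Proof.* Let $D$ and $D'$ be the sets of $m\in\mathbb Z^d$ for which $hm$ lies in the concentric closed cubes of sides $2\delta$ and $6\delta$, respectively. Then $\#D\ge(\delta n)^d$, and the cells $hm+[0,h]^d$ with $m\in D'$ lie in $\omega$.

Fix a component $u_\nu$, and let $g$ be as in (2.3). Equivalence of norms on a cell gives
$$
\sum_{m\in D'}|g(m)|^2\le Cn^d\|u\|_\omega^2 .
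$$
Let $P=\sum_lp_le^{\mathrm il\cdot\theta}$ be the polynomial isolating $\xi$. Then
$$
\widehat g_\xi\,e^{\mathrm im\cdot\xi}=\sum_lp_l\,g(m+l),
$$
and for $m\in D$ the right side involves only values of $g$ on $D'$. Plancherel's theorem on $\mathbb Z^d$ yields
$$
\#D\,|\widehat g_\xi|^2\le\Lambda^2\sum_{m\in D'}|g(m)|^2 .
$$
Thus $|\widehat g_\xi|\le C\Lambda\|u\|_\omega$. On each cell, $u_\nu$ is a convex combination of values of $g$, so $|u_\nu|\le\sum_\xi|\widehat g_\xi|$. $\square$

**Theorem 4.1.** *There are $C$ and $n_0$ such that, for $n\ge n_0$, every eigenfunction $u\in X_h$ satisfies*

$$
\|u\|_{L^\infty(\Omega)}\le C\|u\|_\omega . \tag{4.1}
$$

*Proof.* Let $\lambda$ be the eigenvalue and let $\Xi=\Xi(\{\lambda\})$. By Lemma 2.2, $\#\Xi\le M_d$. Assume $\delta n\ge M_d$.

For distinct $\xi,\xi'\in\Xi$, choose $\nu$ such that the distance $t$ between $\xi_\nu$ and $\xi'_\nu$ lies in $[2\pi/N,\pi]$. Put
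$$
q=\min\{\lfloor\delta N/M_d\rfloor,\lfloor\pi/t\rfloor\},
$$
so that $\pi\delta/M_d\le qt\le\pi$. The polynomial
$$
\theta\mapsto\frac{e^{\mathrm iq\theta_\nu}-e^{\mathrm iq\xi'_\nu}}{e^{\mathrm iq\xi_\nu}-e^{\mathrm iq\xi'_\nu}}
$$
equals $1$ at $\xi$, vanishes at $\xi'$, and has norm at most $M_d/\delta$. The product over $\xi'\neq\xi$ has degree at most $\delta N$ and norm at most $(M_d/\delta)^{M_d}$. Lemma 4.1 completes the proof. $\square$

**Theorem 4.2.** *There are $\eta\in(0,1]$, $C_0$ and $n_0$ such that, for $n\ge n_0$ and every $\lambda\ge1$,*

$$
\|u\|\le e^{C_0\sqrt\lambda}\|u\|_\omega\qquad\text{for all }u\in X_h([\lambda-\eta n^2,\lambda]). \tag{4.2}
$$

*Proof.* For $E\in[0,12d]$, the level set $F^{-1}(E)$ is compact and semialgebraic. By Lemma 2.1 and Theorem 3.1, it has a $\delta$-resolvable open neighbourhood $V_E$. The set $O_E=\mathbb R\setminus F(\mathbb T^d\setminus V_E)$ is open, contains $E$, and satisfies $F^{-1}(O_E)\subset V_E$.

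Choose finitely many $O_E$ covering $[0,12d]$, and let $\eta\le1$ be smaller than a Lebesgue number of this cover. Then each set $\Xi=\Xi([\lambda-\eta n^2,\lambda])$ lies in one of finitely many $V_E$. Lemma 4.1 gives
$$
\|u\|\le CN^de^{\delta N}\|u\|_\omega\qquad(n\ge n_0),
$$
with $n_0$ independent of $\lambda$. This proves (4.2) when $\sqrt\lambda\ge\delta n$.

Now let $\sqrt\lambda<\delta n$, and put $m=\lfloor\sqrt\lambda\rfloor$ and $q=\lfloor\delta n/m\rfloor\ge\delta n/(2m)$. By (2.2), every point of $\Xi$ has the form $\pi j/n$ with $|j|\le m$. The nodes $z_l=e^{\mathrm i\pi ql/n}$, $-m\le l\le m$, satisfy
$$
|z_l-z_{l'}|\ge\delta|l-l'|/m .
$$
Their Lagrange polynomials, evaluated at $e^{\mathrm iqt}$, have degree $2mq\le\delta N$ in $t$. Their norms are at most
$$
\frac{(2m/\delta)^{2m}}{(m+l)!\,(m-l)!}\le\frac{(2m/\delta)^{2m}}{(m!)^2}\le(2e/\delta)^{2m}.
$$
Tensor products of these polynomials isolate the points of $\Xi$. Since $\#\Xi\le(2m+1)^d$, Lemma 4.1 gives (4.2) again. $\square$

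We increase $n_0$ so that $\eta n_0^2\ge1$. If $u=u'+u''\in U_h^0$ with $u'\in X_h([\lambda-\eta n^2,\lambda])$, then (4.2) and the triangle inequality give

$$
\|u\|\le e^{C_0\sqrt\lambda}\big(\|u\|_\omega+2\|u''\|\big). \tag{4.3}
$$

**Remark 4.1.** Estimate (4.1) is false for the continuous problem (1.1), even with $\omega=\Omega$. Its eigenspaces have unbounded dimension, and a space of fields of dimension $m$ contains a unit field whose Euclidean length is at least $\sqrt{m/d}$ somewhere. The discretization splits these eigenspaces into pieces of bounded dimension.

**Remark 4.2.** The width $\eta n^2$ has the order of the whole spectrum, and $\eta$ must depend on $\omega$. If $\omega$ is a cube of side $\varepsilon$, the restrictions of $U_h^0$ to $\omega$ form a space of dimension at most $d(\varepsilon n+3)^d$. By (2.2), $\dim X_h([0,\eta n^2])\ge c_d\eta^{d/2}n^d$ for large $n$. Hence (4.2) forces $\eta\le C_d\varepsilon^2$.

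**Remark 4.3.** All results of Sections 4–6 also hold for the natural boundary conditions of [1, Section 5], with the spaces taken without boundary constraints. In Section 2.2, form $s_j$ from $\cos j\pi x$ for $0\le j\le n$, form $c_j$ from $-\sin j\pi x$ for $1\le j\le n$, and put $c_0=0$. The results likewise hold for the scalar Dirichlet Laplacian on $S_h^0$, with $X_h=S_h^0$ and $\nabla$ in place of $\operatorname{curl}$. In both cases (2.1)–(2.3), and hence the proofs, are unchanged.

## 5. Maxwell source problems with local losses

Let $\sigma\in L^\infty(\Omega)$ be a conductivity with $\sigma\ge0$ in $\Omega$ and $\sigma\ge\sigma_0>0$ in $\omega$. Given $f\in L^2(\Omega)^d$ and a wave number $k$, we seek $u\in U_h^0$ such that

$$
(\operatorname{curl}u,\operatorname{curl}w)-k^2(u,w)-\mathrm ik(\sigma u,w)=(f,w)\qquad\forall w\in U_h^0 . \tag{5.1}
$$

Perturbation arguments prove solvability only on meshes that resolve the wavelength; see the discussion in [15]. The next theorem imposes no relation between $k$ and $h$. Its bound has the form known for continuous damped waves [5].

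**Theorem 5.1.** *For $n\ge n_0$ and every $k\ge1$, problem (5.1) has a unique solution, and*
$$
\|u\|+\|\operatorname{curl}u\|\le e^{Ck}\|f\| ,
$$
*where $C$ depends only on $d$, $\omega$, $\sigma_0$ and $\|\sigma\|_{L^\infty}$.*

*Proof.* The system is square, so it suffices to prove the estimate. Taking $w=u$ and the imaginary part gives $k(\sigma u,u)\le\|f\|\|u\|$. Hence
$$
\|u\|_\omega+k\|\sigma u\|\le C\big(k\|f\|\|u\|\big)^{1/2}.
$$
Let $u'$ be the orthogonal projection of $u$ onto $X_h([k^2-\frac12,k^2+\frac12])$. On the orthogonal complement, which includes $\nabla S_h^0$, the spectrum of $A_h$ is at distance at least $\frac12$ from $k^2$. Therefore
$$
\|u-u'\|\le2\|(A_h-k^2)u\|\le2\big(\|f\|+k\|\sigma u\|\big).
$$
By (4.3),
$$
\|u\|\le Ce^{2C_0k}\big(\|f\|+(k\|f\|\|u\|)^{1/2}\big).
$$
Young's inequality gives $\|u\|\le Cke^{4C_0k}\|f\|$. The real part of (5.1) with $w=u$ then bounds $\|\operatorname{curl}u\|$. $\square$

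## 6. Time-dependent problems

To observe an arbitrary field in $X_h$, we must combine different spectral windows. We do this with Bernstein polynomials in a function of $A_h$ that can be computed from the evolution.

**Lemma 6.1.** *For each $\gamma>0$ there is $C_1=C_1(d,\omega,\gamma)$ with the following property. Let $n\ge n_0$ and $1\le\mu\le\sqrt{48d}\,n$. Let $y$ map the eigenvalues into $[0,1]$, with*
$$
|y(\lambda)-y(\lambda')|\ge\gamma\,\frac{|\lambda-\lambda'|}{\mu^2}\quad(\lambda,\lambda'\le\mu^2),\qquad y(\lambda)\le\frac14\quad(\lambda>\mu^2).
$$
*Put $Y=y(A_h)$. For $u\in X_h$, let $u^\flat$ be its component in the eigenspaces with $y(\lambda)<1/2$. Then*

$$
\|u\|\le e^{C_1\mu}\max_{0\le i\le C_1\mu}\|Y^iu\|_\omega+2\|u^\flat\| . \tag{6.1}
$$

*Proof.* For an integer $L\ge1$, let
$$
\beta_j(y)=\binom Ljy^j(1-y)^{L-j},\qquad u_j=\beta_j(Y)u .
$$
Since $\sum_{j\ge L/2}\beta_j(y)\ge\frac12$ for $y\ge\frac12$, we have

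$$
\|u\|\le\|u^\flat\|+2\sum_{j\ge L/2}\|u_j\| . \tag{6.2}
$$

Set $\varepsilon=\min\{1/8,\gamma\eta/(96d)\}$ and fix $j\ge L/2$. The eigenvalues with $|y(\lambda)-j/L|\le\varepsilon$ satisfy $y(\lambda)>1/4$, so they are at most $\mu^2$. Any two of them differ by at most $2\varepsilon\mu^2/\gamma\le\eta n^2$. For all other eigenvalues, Hoeffding's inequality [26], in the form $\beta_j(y)\le e^{-2L(y-j/L)^2}$, gives $\beta_j(y(\lambda))\le e^{-2L\varepsilon^2}$. Thus (4.3) yields
$$
\|u_j\|\le e^{C_0\mu}\big(\|u_j\|_\omega+2e^{-2L\varepsilon^2}\|u\|\big).
$$
Expanding $\beta_j$ in monomials shows that
$$
\sum_j\|u_j\|_\omega\le3^L\max_{0\le i\le L}\|Y^iu\|_\omega .
$$
Take $L=\lceil c\mu\rceil$, with $c$ so large that $4(L+1)e^{C_0\mu-2L\varepsilon^2}\le\frac12$ for all $\mu\ge1$. Substituting in (6.2) and absorbing $\frac12\|u\|$ proves (6.1). $\square$

### 6.1. The time-dependent Maxwell equations

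The following estimate is a mesh-uniform counterpart, for the cube and for sufficiently long times, of the stability estimate for waves in [6].

**Theorem 6.1.** *There are $C$ and $T_0$ such that, for $n\ge n_0$ and $\mu\ge1$, every solution $u:\mathbb R\to X_h$ of $\partial_t^2u+A_hu=0$ satisfies*

$$
\|u(0)\|\le e^{C\mu}\max_{|t|\le T_0}\|u(t)\|_\omega+\frac4\mu\|\operatorname{curl}u(0)\| . \tag{6.3}
$$

*For $\mu\ge\sqrt{48d}\,n$ the last term can be omitted.*

*Proof.* First let $\mu\le\sqrt{48d}\,n$, and take
$$
y(\lambda)=\operatorname{sinc}^2(2\sqrt\lambda/\mu),\qquad \operatorname{sinc}z=\frac{\sin z}{z}.
$$
The function $s\mapsto\operatorname{sinc}^2(2\sqrt s)$ has a strictly negative derivative on $[0,1]$ and is at most $1/4$ for $s\ge1$. Lemma 6.1 therefore applies with an absolute constant $\gamma$.

Averaging a solution over $[t-2/\mu,t+2/\mu]$ applies $\operatorname{sinc}(2\sqrt{A_h}/\mu)$ to $u(t)$. Hence $Y^iu(0)$ is an average of $u(t)$ over $|t|\le4i/\mu$, and we may take $T_0=4C_1$.

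If $y(\lambda)<1/2$, then $\sqrt\lambda>\mu/2$. Thus $\|u(0)^\flat\|\le(2/\mu)\|\operatorname{curl}u(0)\|$, and (6.3) follows from (6.1). For $\mu=\sqrt{48d}\,n$ there is no such eigenvalue, so $u(0)^\flat=0$. This proves the last assertion and covers all larger $\mu$. $\square$

### 6.2. The parabolic problem

Given $u_0\in X_h$ and a source $f$ acting in $\omega$, we seek $(u(t),p(t))\in U_h^0\times S_h^0$ with $u(0)=u_0$ and

$$
\begin{aligned}
(\partial_tu,w)+(\operatorname{curl}u,\operatorname{curl}w)+(\nabla p,w)&=(\mathbf 1_\omega f,w)&&\forall w\in U_h^0,\\
(u,\nabla q)&=0&&\forall q\in S_h^0 .
\end{aligned} \tag{6.4}
$$

The multiplier $p$ absorbs the gradient part of the source, so $f$ need not be divergence-free.

**Theorem 6.2.** *There is $C$ such that, for $n\ge n_0$ and $0<T\le1$,*

$$
\|e^{-TA_h}v_0\|\le e^{C/T}\int_0^T\|e^{-tA_h}v_0\|_\omega\,dt\qquad(v_0\in X_h). \tag{6.5}
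$$

*Consequently, for every $u_0\in X_h$ there is $f$ with $\|f\|_{L^2((0,T)\times\omega)}\le e^{C/T}\|u_0\|$ for which the solution of (6.4) satisfies $u(T)=0$.*

*Proof.* Write $v(t)=e^{-tA_h}v_0$. Its norm is nonincreasing.

**Step 1: a bound depending on $n$.** We show that

$$
\|v(T)\|\le e^{C_2(n+1/T)}\int_0^T\|v(t)\|_\omega\,dt\qquad(T>0). \tag{6.6}
$$

Let $\mu^2=12dn^2$ and $0<s\le h^2$, and take
$$
y(\lambda)=1-\frac{1-e^{-s\lambda}}{2s\mu^2}.
$$
On $[0,\mu^2]$, which contains all eigenvalues, we have $\frac12\le y\le1$ and $|y'|\ge e^{-12d}/(2\mu^2)$. Lemma 6.1 applies with $\gamma=e^{-12d}/2$, and the last term of (6.1) vanishes.

The operator $Y$ is a combination of the identity and $e^{-sA_h}$ whose coefficients have total modulus at most $2h^2/s$. With $L=\lfloor C_1\mu\rfloor$, we obtain
$$
\|v(t)\|\le e^{C_1\mu}(2h^2/s)^L\sum_{i=0}^L\|v(t+is)\|_\omega .
$$
Choose $s=\min\{h^2,T/(L+1)\}$ and average over $t\in(0,s)$. This gives
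$$
\|v(T)\|\le n^2e^{C_1\mu}(2h^2/s)^{L+1}\int_0^T\|v(t)\|_\omega\,dt .
$$
Since $h^2/s\le e^{(L+1)h^2/T}$ and $L+1\le Cn$, (6.6) follows.

**Step 2: removing $n$.** We use a telescoping argument as in [21]. Fix $b\ge1$ so large that
$$
b^2/2\ge C_2(1+2b/\sqrt\eta),\qquad b^2/4\ge C_0b+1 .
$$
Set $t_*=bh/\sqrt\eta$ and $m(t)=e^{-b^2/(2t)}\|v(t)\|$. If $T\le2t_*$, then $n\le2b/(\sqrt\eta\,T)$, and (6.6) gives

$$
m(T)\le\int_0^T\|v(t)\|_\omega\,dt . \tag{6.7}
$$

Next let $t_*\le\tau\le1$ and $\lambda=(b/\tau)^2$, so that $1\le\lambda\le\eta n^2$. For $t\ge3\tau/2$, the component of $v(t)$ with eigenvalues above $\lambda$ has norm at most $e^{-\lambda\tau/2}\|v(\tau)\|=m(\tau)$. Apply (4.3) and average over $t\in(3\tau/2,2\tau)$:
$$
\|v(2\tau)\|\le\frac2\tau\,e^{C_0b/\tau}\Big(\int_\tau^{2\tau}\|v(t)\|_\omega\,dt+m(\tau)\Big).
$$
The factor in front is at most $e^{(C_0b+1)/\tau}\le e^{b^2/(4\tau)}$. Therefore
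$$
m(2\tau)\le m(\tau)+\int_\tau^{2\tau}\|v(t)\|_\omega\,dt .
$$
Repeated doubling extends (6.7) to all $T\le1$. This is (6.5) with $C=b^2/2$.

**Step 3: duality.** Consider the subspace of $L^2((0,T)\times\omega)^d$ formed by the restrictions of the functions $e^{-(T-t)A_h}v_0$, $v_0\in X_h$. By (6.5), the map sending such a function to $-(e^{-TA_h}v_0,u_0)$ is a well-defined linear functional of norm at most $e^{C/T}\|u_0\|$. Let $f$ be its Riesz representative. Duhamel's formula gives $(v_0,u(T))=0$ for all $v_0\in X_h$, so $u(T)=0$. $\square$

**Remark 6.1.** By Remark 4.3, Theorem 6.2 also holds for the heat equation semi-discretized by multilinear elements on the same meshes. In two dimensions, Kavian's example rules out the corresponding statement for the five-point scheme whenever $\omega$ misses the diagonal.

## 7. Examples

In both examples $d=2$, and $\overline\omega$ does not meet the diagonal $x_1=x_2$.

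**Example 7.1 (mass lumping).** Lumping the mass matrix turns the edge element scheme into the Yee scheme and replaces $\phi(t)$ by $2-2\cos t$. The level set $F=4$ then contains the line $\theta_1+\theta_2=\pi$.

We adapt Kavian's example. Let $n\ge2$, and let $g$ be the $2n$-periodic sequence with $g(\pm1)=\pm1$ and $g=0$ at all other residues. Define cell values
$$
H(i,j)=(-1)^j\big(g(i+j+1)+g(j-i)\big),\qquad 0\le i,j<n .
$$
The formula is even under reflection in each side of the square, and the four neighbours of every cell sum to zero. Hence $H$ is an eigenvector of the five-point Neumann Laplacian with eigenvalue $4/h^2$. It vanishes for $|i-j|>1$.

The difference curl of $H$ is therefore a Yee eigenfunction that vanishes on $\omega$ for small $h$. Theorems 4.1, 4.2, 6.1 and 6.2 all fail for the lumped scheme. So does Theorem 5.1, with $k=2/h$ and $\sigma=\mathbf 1_\omega$.

**Example 7.2 (windows of unit width).** In the scalar setting of Remark 4.3, the uniform constant of Theorem 4.1 does not extend from single eigenvalues to windows of width one.

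Since $\phi'(0)=\phi'(\pi)=0$, the function $\phi''$ has a zero in $(0,\pi)$. Choose $i$ with $\pi i/n$ within $\pi/n$ of this zero. Taylor's formula gives
$$
\lambda_{(i+j,\,i-j)}-\lambda_{(i,i)}=O(j^2/n+j^4/n^2).
$$
For $|j|\le J=\lfloor c\sqrt n\rfloor$ with $c$ small, these eigenvalues lie in a window of width one. Let $u\in S_h^0$ interpolate
$$
4^{-J}\sum_{|j|\le J}\binom{2J}{J+j}\sin((i+j)\pi x_1)\sin((i-j)\pi x_2).
$$
By the binomial theorem, this sum equals
$$
\frac12\Big[\cos(i\pi(x_1-x_2))\cos^{2J}\frac{\pi(x_1+x_2)}2-\cos(i\pi(x_1+x_2))\cos^{2J}\frac{\pi(x_1-x_2)}2\Big].
$$
Orthogonality gives $\|u\|\ge c'/J$, while the closed form gives $\|u\|_\omega\le e^{-c'J}$. Hence $\|u\|/\|u\|_\omega\ge e^{c''\sqrt n}$ for large $n$. Concentration on the diagonal thus persists for approximate eigenfunctions, although it is impossible for exact ones.

## 8. Conclusion

On all sufficiently fine uniform meshes of the unit square or cube, the lowest-order edge elements with the exact mass matrix have quantitative unique continuation from any given open set, throughout the discrete spectrum. The only special property of the symbol that we used is the absence of rational segments in its level sets. The mass matrix provides this property, and mass lumping destroys it.

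The constants $\eta$ and $n_0$ in Theorem 4.2 come from compactness arguments and are not explicit. The proofs rely on the exact eigen-decomposition, so they do not cover general domains, nonuniform meshes, or variable permittivity and permeability.

## References

[1] L. Wang, L. Jia, Z. Cao, H. Li, Z. Zhang, Fast Maxwell solvers based on exact discrete eigen-decompositions I. Two-dimensional case, arXiv:2503.09933.

[2] G. Lebeau, L. Robbiano, Contrôle exact de l'équation de la chaleur, Comm. Partial Differential Equations 20 (1995) 335–356.

[3] G. Lebeau, E. Zuazua, Null-controllability of a system of linear thermoelasticity, Arch. Rational Mech. Anal. 141 (1998) 297–329.

[4] D. Jerison, G. Lebeau, Nodal sets of sums of eigenfunctions, in: Harmonic Analysis and Partial Differential Equations, Univ. Chicago Press, 1999, 223–239.

[5] G. Lebeau, Équation des ondes amorties, in: Algebraic and Geometric Methods in Mathematical Physics, Kluwer, 1996, 73–109.

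[6] C. Laurent, M. Léautaud, Quantitative unique continuation for operators with partially analytic coefficients. Application to approximate control for waves, J. Eur. Math. Soc. 21 (2019) 957–1069.

[7] E. Zuazua, Propagation, observation, and control of waves approximated by finite difference methods, SIAM Rev. 47 (2005) 197–243.

[8] A. López, E. Zuazua, Some new results related to the null controllability of the 1-d heat equation, Séminaire Équations aux Dérivées Partielles, École Polytechnique, 1997–1998.

[9] F. Boyer, F. Hubert, J. Le Rousseau, Discrete Carleman estimates for elliptic operators in arbitrary dimension and applications, SIAM J. Control Optim. 48 (2010) 5357–5397.

[10] S. Labbé, E. Trélat, Uniform controllability of semidiscrete approximations of parabolic control systems, Systems Control Lett. 55 (2006) 597–609.

[11] A. Fernández-Bertolin, L. Roncal, A. Rüland, D. Stan, Discrete Carleman estimates and three balls inequalities, Calc. Var. Partial Differential Equations 60 (2021).

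[12] Y. Bourroux, P. Jaming, Y. Wang, Approximate null-controllability of discrete heat equations with potentials on lattices, arXiv:2603.12765.

[13] Q. Lü, Y. Wang, From continuous to fully discrete Carleman estimates: a transfer principle for parabolic schemes, arXiv:2610.02983.

[14] G. Cox, S. MacLachlan, L. Steeves, Unique continuation principles for finite-element discretizations of the Laplacian, arXiv:2410.08963.

[15] M. Bernkopf, S. Sauter, C. Torres, A. Veit, Solvability of discrete Helmholtz equations, arXiv:2105.02273.

[16] B. Xie, Y. Zhao, Y. Zhao, On the multiplicity of the eigenvalues of discrete tori, arXiv:2411.18874.

[17] A. Cohen, Fractal uncertainty for discrete two-dimensional Cantor sets, Anal. PDE 18 (2025).

[18] J.-P. Kahane, Pseudo-périodicité et séries de Fourier lacunaires, Ann. Sci. École Norm. Sup. 79 (1962) 93–150.

[19] N. Anantharaman, F. Macià, Semiclassical measures for the Schrödinger equation on the torus, J. Eur. Math. Soc. 16 (2014) 1253–1288.

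[20] N. Burq, H. Zhu, Observability of Schrödinger propagators on tori in rough settings, arXiv:2509.23965.

[21] L. Miller, A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups, Discrete Contin. Dyn. Syst. Ser. B 14 (2010) 1465–1485.

[22] T. Duyckaerts, L. Miller, Resolvent conditions for the control of parabolic equations, J. Funct. Anal. 263 (2012) 3641–3673.

[23] I. Aliev, C. Smyth, Solving algebraic equations in roots of unity, Forum Math. 24 (2012) 641–665; arXiv:0704.1747.

[24] F. Beukers, C. J. Smyth, Cyclotomic points on curves, in: Number Theory for the Millennium I, A K Peters, 2002, 67–85.

[25] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[26] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.
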